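\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\title{A short proof of the dispersive ordering of sample extremes in the dependent proportional odds model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panja, Kundu and Pradhan proved that the minimum of a heterogeneous proportional odds sample is less dispersed than the minimum of a homogeneous one with the same Archimedean survival copula. They assume that the baseline has decreasing failure rate, the generator $\varphi$ is log-convex, $\varphi/\varphi'$ is concave, and the homogeneous odds ratio lies between the mean of the heterogeneous ratios and $1$. We give a short, self-contained proof under the same assumptions. After a change of time, it consists in averaging one differential inequality. A similar argument proves their theorem on maximums, where $\varphi$ is log-concave and $\varphi/\varphi'$ is convex, with the assumption of an increasing reversed hazard rate weakened to convexity of the baseline log-odds of failure. The corresponding star order results follow by taking logarithms.
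\end{abstract}

\noindent\textit{Keywords:} Archimedean copula; Dispersive order; Proportional odds model; Star order.

\section{Introduction}

If the components of a system have lifetimes $X_1,\ldots,X_n$, a series arrangement fails at the minimum $X_{1:n}$ and a parallel arrangement at the maximum $X_{n:n}$. A recurring question in reliability theory is how the spread of these extremes changes when unequal components are replaced by identical ones. It is usually posed in terms of two stochastic orders \citep{SS}.

Let $U$ and $V$ be random variables (r.v.'s) with quantile functions $F_U^{-1}$ and $F_V^{-1}$. Monotonicity is always meant in the weak sense. We say that $U$ is smaller than $V$ in the
\begin{enumerate}
\item[(i)] dispersive order, $U\leq_{disp}V$, if $F_V^{-1}(p)-F_U^{-1}(p)$ is increasing in $p\in(0,1)$;
\item[(ii)] star order, $U\leq_\star V$, if $U,V>0$ and $F_V^{-1}(p)/F_U^{-1}(p)$ is increasing in $p\in(0,1)$.
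\end{enumerate}
Thus $U\leq_\star V$ is the same as $\log U\leq_{disp}\log V$.

The proportional odds (PO) model \citep{Ben,MO} starts from an absolutely continuous baseline distribution $F$, with survival function $\bar F$, hazard rate $r=F'/\bar F$ and reversed hazard rate $\tilde r=F'/F$. It multiplies the survival odds $\bar F/F$ by a ratio $\alpha>0$. The resulting survival function and hazard rate are
\begin{equation}\label{po}
\frac{\alpha\bar F}{1-\bar\alpha\bar F}\qquad\text{and}\qquad\frac{r}{1-\bar\alpha\bar F},\qquad\text{where }\bar\alpha=1-\alpha .
\end{equation}
Conditions on the baseline refer to the interval $I=\{x:0<F(x)<1\}$. We call $F$ DFR if $r$ is decreasing, and IRHR if $\tilde r$ is increasing.

Dependence is described by an Archimedean copula $\varphi\big(\sum_{i=1}^n\phi(u_i)\big)$. Its generator $\varphi$ is continuous, convex and decreasing on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi(\infty)=0$, and $\phi$ is the inverse of $\varphi$. Conditions on $\varphi/\varphi'$ presuppose differentiability and refer to the interval $J=\{t:0<\varphi(t)<1\}$, on which $\varphi'<0$. We put
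\[
h=-\varphi/\varphi'>0,\qquad\text{so that}\qquad(-\log\varphi)'=1/h .
\]
Then $h$ is increasing when $\varphi$ is log-convex and decreasing when $\varphi$ is log-concave.

Under such copulas, dispersive comparisons of extremes were obtained for proportional hazards samples by \citet{LF} and \citet{FLL16}, and for scaled proportional hazards samples by \citet{FLL18}. For the PO model and families containing it, orders of magnitude such as the usual stochastic and hazard rate orders are studied by \citet{PKP21}, \citet{BBAA}, \citet{AHO} and \citet{Tor}. The dispersive and star comparisons for the PO model are due to \citet{PKP}. Their main theorem is Theorem~\ref{min} below, and theirs is the only earlier proof of it that we know. That proof computes the densities of both minimums and evaluates one at the matching quantile of the other. It then combines three applications of Jensen's inequality, Chebyshev's sum inequality, and a separate comparison of the two quantiles.

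We instead measure time by the cumulative hazard of the homogeneous marginal. This removes the baseline and the homogeneous ratio from the calculation and leaves a single inequality, $m'\geq1$, for the function $m$ that matches quantiles. Its proof uses Jensen's inequality once. It needs neither the densities of the minimums nor convexity in the odds ratios, and the comparison of quantiles follows from it by integration.

Several ingredients are not new. The average $T$ below, and Jensen's inequality for $h$, occur in \citet{PKP}. Comparing every term with one fixed term is the usual device for proving Chebyshev's sum inequality. The closing convexity step is the classical way to obtain the dispersive order from a hazard rate comparison with a DFR distribution; see \citet{Bar}, \citet{BK} and, for convex transformations, \citet{RH}. We write out each step, so none of these results is assumed.

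Section 2 contains the proof of the main theorem and two consequences of the argument. Section 3 treats maximums, Section 4 gives two examples, and Section 5 concludes.

\section{Dispersive and star ordering of minimums}

Write $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$ when $X_1,\ldots,X_n$ follow the PO model with ratios $\alpha_1,\ldots,\alpha_n>0$ and have the Archimedean survival copula generated by $\varphi$. Then
\begin{equation}\label{surv}
P(X_{1:n}>x)=\varphi\Big(\sum_{i=1}^n\phi\big(\bar F_{X_i}(x)\big)\Big).
\end{equation}
We shall use an immediate property of an increasing convex function $Q$:
\begin{equation}\label{cvx}
Q(s+d)-Q(s)\ \text{ is increasing in both $s$ and $d$, for $d\geq0$.}
\end{equation}

The main theorem compares a heterogeneous sample with a homogeneous one.

\begin{thm}[\citealp{PKP}]\label{min}
Let $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf 1,\varphi)$, where $\frac1n\sum_{i=1}^n\alpha_i\leq\alpha\leq1$. If $F$ is DFR, $\varphi$ is log-convex and $\varphi/\varphi'$ is concave, then $X_{1:n}\leq_{disp}Y_{1:n}$.
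\end{thm}

\noindent\textbf{Proof:} Since $F$ is DFR and $\bar\alpha\geq0$, the hazard rate (\ref{po}) of $Y_1$ is decreasing. So $-\log\bar F_{Y_1}$, which increases from $0$ to $\infty$ on $I$, is concave and has an increasing convex inverse $Q:(0,\infty)\to I$. Put $a_i=\alpha_i/\alpha$. At time $Q(s)$ the survival odds of $Y_1$ are $1/(e^s-1)$, and those of $X_i$ are $a_i/(e^s-1)$. Define, for $a,s>0$,
\[
t_a(s)=\phi\Big(\frac{a}{a+e^s-1}\Big),\qquad T=\frac1n\sum_{i=1}^nt_{a_i},\qquad m=-\log\varphi(T).
\]
By (\ref{surv}),
\[
P\big(X_{1:n}>Q(s)\big)=\varphi\big(nT(s)\big)=P\big(Y_{1:n}>Q(m(s))\big).
\]
Thus $Q(s)$ and $Q(m(s))$ are quantiles of the same order, and we must show that $Q(m(s))-Q(s)$ is increasing.

Differentiating $-\log\varphi(t_a)=\log(a+e^s-1)-\log a$ in $s$ gives
\[
t_a'=\frac{h(t_a)}{1-(1-a)e^{-s}}>0 .
\]
This is decreasing in $a$, because $t_a$ is decreasing in $a$ and $h$ is increasing. Comparing with $a=1$, we get $(1-a)t_a'\geq(1-a)t_1'$ for every $a>0$. Therefore
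\begin{equation}\label{key}
t_a'=h(t_a)+(1-a)e^{-s}t_a'\ \geq\ h(t_a)+(1-a)e^{-s}t_1' .
\end{equation}
Average (\ref{key}) over $a=a_1,\ldots,a_n$. As $\sum_i(1-a_i)\geq0$ and $h$ is convex,
\[
T'\geq\frac1n\sum_{i=1}^nh(t_{a_i})\geq h(T),\qquad\text{that is,}\qquad m'=\frac{T'}{h(T)}\geq1 .
\]
Since $m(0+)=0$, the function $d(s)=m(s)-s$ is nonnegative and increasing. By (\ref{cvx}), $Q(s+d(s))-Q(s)$ is increasing.\hfill$\Box$

\bigskip
The star order theorem of \citet{PKP} requires no further calculation.

\begin{coro}\label{minstar}
Let $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf 1,\varphi)$, where $F(0)=0$ and $\frac1n\sum_{i=1}^n\alpha_i\leq\alpha\leq1$. If $xr(x)$ is decreasing, $\varphi$ is log-convex and $\varphi/\varphi'$ is concave, then $X_{1:n}\leq_\star Y_{1:n}$.
\end{coro}

\noindent\textbf{Proof:} Taking logarithms of all the variables preserves the odds ratios and the survival copula. The new baseline $F(e^y)$ has the decreasing hazard rate $e^yr(e^y)$. Theorem~\ref{min} gives $\log X_{1:n}\leq_{disp}\log Y_{1:n}$.\hfill$\Box$

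\begin{remark}\normalfont
The same function $Q$ recovers the comparison of two copulas in \citet{PKP}. Let $X\sim PO(\bar F,\alpha\mathbf1,\varphi_1)$ and $Y\sim PO(\bar F,\alpha\mathbf1,\varphi_2)$, with $F$ DFR and $0<\alpha\leq1$. Suppose that $\varphi_2(\phi_2(w)/n)/\varphi_1(\phi_1(w)/n)$ is increasing in $w\in(0,1)$. The quantiles of order $1-w$ of the two minimums are $Q(s_1)$ and $Q(s_2)$, where $s_j=-\log\varphi_j(\phi_j(w)/n)$. As $w$ decreases from $1$, both $s_1$ and $s_2-s_1$ increase from $0$. Hence (\ref{cvx}) gives $X_{1:n}\leq_{disp}Y_{1:n}$.
\end{remark}

\section{Dispersive and star ordering of maximums}

In this section the notation $PO(\bar F,\boldsymbol\alpha,\varphi)$ means that $\varphi$ generates the copula rather than the survival copula, so that
\[
P(X_{n:n}\leq x)=\varphi\Big(\sum_{i=1}^n\phi\big(F_{X_i}(x)\big)\Big).
\]
The convenient clock is now the log-odds. We assume that $\log(F/\bar F)$ is convex, which means that its derivative $\tilde r/\bar F$ is increasing; this is the increasing log-odds rate class of \citet{ZWP}. Every IRHR distribution has this property, since $1/\bar F$ is increasing. The next theorem therefore contains the result of \citet{PKP} for IRHR baselines.

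\begin{thm}\label{max}
Let $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf 1,\varphi)$, where $\alpha\geq\frac1n\sum_{i=1}^n\alpha_i$. If $\tilde r/\bar F$ is increasing, $\varphi$ is log-concave and $\varphi/\varphi'$ is convex, then $X_{n:n}\geq_{disp}Y_{n:n}$.
\end{thm}

\noindent\textbf{Proof:} The function $\log(\bar F_{Y_1}/F_{Y_1})=\log\alpha-\log(F/\bar F)$ is concave and decreases from $\infty$ to $-\infty$ on $I$. So it has an inverse $-R$, with $R$ increasing and convex on $\mathbb R$. Put $a_i=\alpha_i/\alpha$, and define $t_a$, $T$ and $m$ as functions of $z\in\mathbb R$ by
\[
\varphi(t_a)=\frac1{1+ae^z},\qquad T=\frac1n\sum_{i=1}^nt_{a_i},\qquad\varphi(T)=\frac1{1+e^m}.
\]
Then
\[
P\big(X_{n:n}\leq-R(z)\big)=\varphi\big(nT(z)\big)=P\big(Y_{n:n}\leq-R(m(z))\big).
\]
This probability decreases through all of $(0,1)$ as $z$ increases. It therefore suffices to show that $R(z)-R(m(z))$ is increasing.

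Let $H=h\,(1-\varphi)$ on $J$. Its two factors are positive and concave, the first decreasing and the second increasing, so $H$ is concave. Logarithmic differentiation gives $t_a'=H(t_a)$ and $T'=H(T)m'$. Hence
\[
0<m'=\frac{\frac1n\sum_iH(t_{a_i})}{H(T)}\leq1 ,
\]
and both $m$ and $d=z-m$ are increasing.

It remains to check that $d\geq0$. As $h$ is positive, decreasing and concave, $c=h(0+)$ is positive and finite, and $1-\varphi(t)\sim t/c$ as $t\to0$. As $z\to-\infty$ we thus have $t_a\sim cae^z$ and $e^m\sim T/c\sim e^z\,\frac1n\sum_ia_i$. So $d(-\infty)=-\log\big(\frac1n\sum_ia_i\big)\geq0$. By (\ref{cvx}), $R(m+d)-R(m)$ is increasing.\hfill$\Box$

\begin{coro}\label{maxstar}
Let $X\sim PO(\bar F,\boldsymbol\alpha,\varphi)$ and $Y\sim PO(\bar F,\alpha\mathbf 1,\varphi)$, where $F(0)=0$ and $\alpha\geq\frac1n\sum_{i=1}^n\alpha_i$. Suppose that $\varphi$ is log-concave and $\varphi/\varphi'$ is convex. If $x\tilde r(x)/\bar F(x)$ is increasing, in particular if $x\tilde r(x)$ is increasing, then $X_{n:n}\geq_\star Y_{n:n}$.
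\end{coro}

\noindent\textbf{Proof:} Apply Theorem~\ref{max} to the logarithms of the variables. Their baseline $F(e^y)$ has the increasing log-odds rate $e^y\tilde r(e^y)/\bar F(e^y)$.\hfill$\Box$

\begin{remark}\normalfont
The conditions on the generator in this section, which are those of \citet{PKP}, are restrictive. If $\varphi$ never vanishes, then $h$ is positive, decreasing and concave on $(0,\infty)$. It is then constant, and the variables are independent. Dependent examples come from generators that reach zero, such as $\varphi(t)=\max(1-\theta t,0)^{1/\theta}$ with $n\geq2$ and $0<\theta\leq1/(n-1)$, for which $h(t)=1-\theta t$. The proof above covers these generators.
\end{remark}

\section{Examples}

In the first example the function $m$ of Theorem~\ref{min} has a simple closed form.

\begin{example}\normalfont
Take the Clayton generator $\varphi(t)=1/(1+t)$, for which $h(t)=1+t$. Let $\bar F(x)=e^{-x}$ for $x>0$, $n=2$, $\boldsymbol\alpha=(1/2,3/2)$ and $\alpha=1$. Then $Q(s)=s$, $t_a=(e^s-1)/a$ and $T=\frac43(e^s-1)$. The difference between matching quantiles of $Y_{1:2}$ and $X_{1:2}$ is
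\[
m(s)-s=\log\frac{4-e^{-s}}{3},
\]
which increases from $0$ to $\log(4/3)$.
\end{example}

The second example uses the weaker baseline assumption in Corollary~\ref{maxstar}.

\begin{example}\normalfont
Take independent components and the Weibull baseline $\bar F(x)=e^{-x^k}$ for $x>0$, with $k>0$. Writing $w=x^k$, we have
\[
x\tilde r(x)=\frac{kw}{e^w-1},\qquad\frac{x\tilde r(x)}{\bar F(x)}=\frac{kw}{1-e^{-w}} .
\]
The first function is strictly decreasing, so the condition of \citet{PKP} that $x\tilde r(x)$ be increasing fails. The second is increasing. Hence $X_{n:n}\geq_\star Y_{n:n}$ whenever $\alpha\geq\frac1n\sum_i\alpha_i$.
\end{example}

\section{Conclusion}

On the cumulative hazard scale of the homogeneous marginal, the theorem of \citet{PKP} on minimums follows, under its original assumptions, by averaging inequality (\ref{key}). The log-odds scale plays the same part for maximums. There it keeps their conditions on the generator and the odds ratios, and asks of the baseline only an increasing log-odds rate. In both cases the star order statement is the dispersive statement for the logarithms of the lifetimes.

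\end{document}
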